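\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sa}{S_a}
\newcommand{\Czero}{C_{\emptyset}}
\newcommand{\gamen}{\Gamma}
\newcommand{\games}{\widetilde{\Gamma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE \bf Coordinated Attacks on Infrastructure Facilities:\\ When does proactive defense hurt?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infrastructure operator (defender) who commits to a randomized security plan before the adversary (attacker) moves is never worse off than under simultaneous play. In this article, we ask whether the same is true for the users of the system, who bear the damage but not the cost of defense. We study the normal form and sequential games of Wu and Amin when the attacker can target any set of facilities from a given downward closed family, and damages and costs are additive. Comparing the worst equilibria of the two games, we show that proactive defense never increases the expected damage, whatever the facility-dependent parameters, if and only if the family is series-parallel. We also determine the worst-case factor of increase. It is $2$ for every other family given by the paths of an acyclic attack graph, the largest rank of a component for a matroid, and $n^{(1/2+o(1))n}$ over all families on $n$ facilities. If attack and defense costs are identical across facilities, the worst-case factor is $1$ when an attack involves at most two facilities, and $2^{\Theta(n)}$ when it can involve three. The same results hold for the attacker's gain. Without additivity, the factor is unbounded on a transportation network with three facilities.
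\end{abstract}

\section{Introduction}
In this article, we consider how the timing of security investments affects the users of an infrastructure system. The operator (defender) weighs the damage caused by an attack against the cost of securing facilities. The users experience only the damage. A regulator who considers having the operator announce her security plan therefore faces two questions: (i) In which systems is such proactive defense guaranteed not to increase the damage; and (ii) How large can the increase be in the remaining systems.

Our starting point is the model of Wu and Amin \cite{WA}. The defender pays to secure facilities, the attacker pays to target one of them, and a successful attack raises the usage cost of the system. Wu and Amin compare the Nash equilibria (NE) of the normal form game with the subgame perfect equilibria (SPE) of the sequential game, in which the attacker observes the defender's mixed strategy. In each of their cost regimes, moving first either deters the attack completely or leaves the expected usage cost unchanged. Thus the interests of the defender and the users never conflict, and our questions do not arise. Attacks on several facilities are outside the scope of their characterization \cite[Sec.~7.1]{WA}.

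We let the attacker choose from a family of sets of facilities, which we call the \emph{attack structure}. Except in the last section, damages and costs add up over facilities. A conflict of interest now appears, for the following reason. The damage equals the attacker's net gain plus his expenditure. By moving first, the defender can steer him toward an attack on which he spends little. To make this attack attractive, she may have to weaken several facilities at once, and the resulting rise in his gain can exceed the fall in his expenditure. She is compensated by a lower defense cost, but the users are not.

Our main results concern the \emph{price of proactive defense} of an attack structure. This is the worst-case ratio, over all facility-dependent damages and costs, between the largest damage in an SPE and the largest damage in an NE. Theorem~\ref{thm:sp} answers question (i): the price is $1$ if the structure is series-parallel, and at least $2$ otherwise. The single-facility attacker of \cite{WA} is the purely parallel case.

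Theorem~\ref{thm:size} addresses question (ii). If attacks follow the paths of an acyclic attack graph, then the price is at most $2$, regardless of the size of the graph. If the structure is a matroid, then the price equals the largest rank of a connected component. In particular, it equals $k$ for an attacker who can target any $k$ of $n>k$ facilities. The largest price among all structures on $n$ facilities is $n^{(1/2+o(1))n}$.

Theorem~\ref{thm:common} returns to the assumption of \cite{WA} that all facilities have the same attack cost and the same defense cost. In this case proactive defense never hurts if the structure is a matroid, or if each attack involves at most two facilities. With attacks on three facilities, it can multiply the damage by a factor exponential in $n$. All three theorems remain true when the damage is replaced by the attacker's gain. Finally, we show that the ratio is unbounded on three facilities once the usage cost is not additive (Proposition~\ref{prop:nonadd}).

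The literature on commitment has mostly taken the leader's point of view. Commitment to a mixed strategy does not hurt the leader when ties are resolved in her favor \cite{vSZ}, and worst-case ratios for her benefit are studied in \cite{LKC}. The follower can also benefit, for instance in duopoly games \cite{vS}. In the security setting, the paper \cite{BOS} identifies an advantage of making the defense public. Korzhyk et al.\ \cite{KYKCT} give conditions under which the defender's Stackelberg strategies are Nash strategies, and show that this can fail when several targets are attacked. Lin et al.\ \cite{LZZCX} recently gave conditions under which Nash and Stackelberg payoffs are ordered or coincide in an intrusion detection game with several targets. Series-parallel attack graphs appear in \cite{TCL}, in a different model with an adaptive attacker. To our knowledge, no earlier work characterizes the attack structures in which commitment can increase the damage, or determines the size of the increase.

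Our results have the same form as known results on Braess's paradox. Series-parallel networks \cite{Mil} and matroids \cite{FGHPZ} are immune to that paradox, and its worst-case severity is determined in \cite{Rou}. The answers here are different: with facility-dependent costs, matroids can have an arbitrarily large price, whereas the price of an acyclic network is bounded by a constant.

Sec.~\ref{sec:model} presents the model, and Sec.~\ref{sec:exposure} describes the equilibria of both games. Sec.~\ref{sec:tools} develops two tools for comparing them. Sec.~\ref{sec:dependent} treats facility-dependent costs, Sec.~\ref{sec:identical} treats identical costs, and Sec.~\ref{sec:ext} discusses non-additive usage costs. The proofs are collected in the appendices.

\section{The Model}\label{sec:model}
\subsection{Attacker-Defender Interaction with Coordinated Attacks}
Let $\E$ be a set of $n\geq 1$ facilities. For $v\in\R^{\E}$ and $A\subseteq\E$, we write $v(A)=\sum_{e\in A}v_e$. The defender secures any set $s_d\subseteq\E$. The attacker targets a set $s_a\in\Sa$, where the \emph{attack structure} $\Sa\subseteq 2^{\E}$ contains all singletons and is closed under taking subsets. Its members are called \emph{feasible}, and its \emph{attack size} is the largest cardinality of a feasible set.

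Each facility $e$ has a damage $\delta_e>0$, an attack cost $a_e>0$, and a defense cost $d_e>0$. With $\Czero$ denoting the pre-attack usage cost, the usage cost and the utilities are
\begin{align}\label{eq:model}
C=\Czero+\delta(s_a\setminus s_d),\qquad U_d=-C-d(s_d),\qquad U_a=C-a(s_a).
\end{align}
We say that costs are \emph{identical} if $a_e=p_a$ and $d_e=p_d$ for all $e$. The main model of \cite{WA} has attack size $1$ and identical costs, with $\delta_e=C_e-\Czero$.

Both players may randomize. In the normal form game $\gamen$ they move simultaneously, and the solution concept is NE. In the sequential game $\games$, the attacker observes the defender's mixed strategy, but not its realization. In an SPE of $\games$, he chooses a best response to every mixed strategy, and she chooses her strategy optimally given his responses. We do not impose a tie-breaking rule.

The \emph{damage} of an outcome is $\mathbb{E}[C]-\Czero$, the attacker's \emph{gain} is $\mathbb{E}[U_a]-\Czero$, and the defender's \emph{loss} is the damage plus the expected defense cost. Let $D^*$ (resp.\ $\widetilde D^*$) be the supremum of the damage over all NE (resp.\ SPE). The \emph{price of proactive defense} is
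\begin{align}\label{eq:price}
R(\Sa)=\inf\left\{\kappa\geq 1 \;\middle|\; \widetilde D^*\leq\kappa D^* \text{ for all } \delta,a,d\in\R_{>0}^{\E}\right\}.
\end{align}
We define $R_0(\Sa)$ in the same way using only identical costs, so that $R_0(\Sa)\leq R(\Sa)$.

\subsection{Model Discussion}
Firstly, the attack structure describes which facilities can be reached in one operation. We pay particular attention to three classes.
\begin{enumerate}[label=(\alph*)]
\item \emph{Series-parallel structures.} Let $S_1$ and $S_2$ be structures on disjoint sets of facilities. Their \emph{series composition} is $\{A_1\cup A_2 \mid A_1\in S_1,\ A_2\in S_2\}$: the attacker can act in both subsystems. Their \emph{parallel composition} is $S_1\cup S_2$: he must choose one. A structure is series-parallel if it can be built from single facilities by these two operations.
\item \emph{Attack graphs.} The facilities are nodes of a directed acyclic graph, and a set is feasible if it lies on one directed path. Equivalently, $\Sa$ is the family of chains of a partial order. This class contains class (a).
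\item \emph{Matroids.} Here $\Sa$ is the family of independent sets of a matroid \cite{Oxl}. An example is an attacker with $k$ teams, each able to target one facility within its reach.
\end{enumerate}

Secondly, the usage cost in \eqref{eq:model} is additive. Securing a facility prevents the damage at that facility, and has no effect on the rest of the attack.

Thirdly, \eqref{eq:price} compares the worst equilibria of the two games. Our upper bounds compare every SPE with every NE whenever the defender's NE security effort is unique. Our lower bounds hold for every choice of equilibria in the games that we construct.

\section{Security Effort and Equilibrium Exposure}\label{sec:exposure}
As in \cite{WA}, the \emph{security effort} $\rho_e$ is the probability that $e$ is secured. By additivity, the utilities depend on the defender's strategy only through $\rho\in[0,1]^{\E}$. We define the \emph{exposure} of $e$ as $v_e=\max\{(1-\rho_e)\delta_e-a_e,\,0\}$, and set
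\[
u_e=\max\{\delta_e-a_e,\,0\},\qquad c_e=d_e/\delta_e,\qquad X=\prod_{e\in\E}[0,u_e].
\]
Thus $X$ is the set of possible exposure vectors, and $c_e$ is the cost of removing one unit of exposure from $e$.

For $v\in\R^{\E}_{\geq0}$, let $W(v)=\max_{A\in\Sa}v(A)$. A feasible set attaining this maximum is called \emph{$v$-tight}. We define
\[
G(v)=W(v)+c\cdot(u-v),\qquad m(v)=\min\{a(A)\mid A\text{ is $v$-tight}\}.
\]
A $v$-tight set attaining $m(v)$ is called \emph{cheapest}.

\begin{proposition}\label{prop:eq}
The equilibria of $\gamen$ and $\games$ satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item The NE exposures are the minimizers of $G$ on $X$. An NE with exposure $z$ has gain $W(z)$, and its damage lies between $W(z)+m(z)$ and $W(z)+a(\E)$.
\item The SPE exposures are the minimizers of $G+m$ on $X$, and a minimizer exists. An SPE with exposure $y$ has gain $W(y)$ and damage $W(y)+m(y)$.
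\item For any such $z$ and $y$, we have $m(y)\leq m(z)$. If equality holds, then $y$ is also an NE exposure.
\end{enumerate}
\end{proposition}

Part (a) uses the strategic equivalence to a zero-sum game \cite{MV}, \cite[Lemma~2]{WA}. Part (b) uses the standard observation that the leader can break ties by a small deviation \cite{vSZ}, \cite[Lemma~5]{WA}. By part (c), proactive defense never increases the attacker's expenditure. Hence it can hurt the users only by increasing his gain.

\begin{example}\label{ex}
The attacker can target any two of $e_1,e_2,e_3$, and
\[
\delta=(7,5,5),\qquad a=(3,1,1),\qquad d=(14,2,2).
\]
Then $u=(4,4,4)$ and $c=(2,0.4,0.4)$. Since $W(v)\geq v_1+(v_2+v_3)/2$, we have
\[
G(v)\geq 11.2-v_1+0.1(v_2+v_3)\geq 7.2,
\]
and the unique NE exposure is $(4,0,0)$. The defender secures each of $e_2,e_3$ with effort $0.8$. The attacker targets $e_1$ surely, and each of $e_2,e_3$ with probability $0.4$.

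In $\games$, consider a cheapest $v$-tight set. If it contains $e_1$, then $G+m\geq10.2$. If it is a proper subset of $\{e_2,e_3\}$, then $v_1=0$ and $G\geq11.2$. If it is $\{e_2,e_3\}$, then $v_1\leq\min\{v_2,v_3\}$ and $G+m=13.2-2v_1+0.6(v_2+v_3)\geq10$, with equality only at $(4,4,4)$. So the proactive defender secures nothing. Her loss falls from $11$ to $10$, the damage rises from $7.8$ to $10$, and the attacker's gain rises from $4$ to $8$.
\end{example}

\section{Comparison of $\gamen$ and $\games$}\label{sec:tools}
In this section, we give one tool for upper bounds on the price and one for lower bounds. Their hypotheses involve only the attack structure.

\subsection{Transfer of Exposure}
Let $y,z\in\R^{\E}_{\geq0}$, and let $B$ be a $y$-tight set. A vector $h\in\R^{\E}$ is a \emph{transfer} for $(y,z,B)$ if:
\begin{enumerate}[label=(T\arabic*)]
\item $h_e(y_e-z_e)>0$ whenever $h_e\neq0$;
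\item $h(A)\geq1$ for every $y$-tight set $A$, and $h(B)=1$;
\item $h(A)\leq1$ for every $z$-tight set $A$.
\end{enumerate}
Subtracting a small multiple of $h$ from $y$ lowers the attacker's gain and keeps $B$ tight. Adding it to $z$ raises his gain by at most the same amount. Exchanges of this kind between two optimal solutions are familiar from sensitivity analysis in optimization \cite{CGST}.

\begin{lemma}\label{lem:transfer}
Let $y$ be an SPE exposure, $B$ a cheapest $y$-tight set, and $z$ an NE exposure with the largest value of $W$. Then there is no transfer for $(y,z,B)$.

Consequently, if $\kappa\geq1$ and a transfer exists for all $y,z\in\R^{\E}_{\geq0}$ with $W(y)>\kappa W(z)$ and all $y$-tight $B$, then $R(\Sa)\leq\kappa$.
\end{lemma}

\subsection{Steering the Attacker}
The next lemma generalizes Example~\ref{ex}. The facilities in $P$ will be too expensive to secure, and $B$ is the attack toward which the defender steers.

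\begin{lemma}\label{lem:steer}
Let $\E$ be the disjoint union of $F$ and $P$. Let $y,z\in\R^{\E}_{\geq0}$ satisfy $y_e=z_e>0$ on $P$ and $0<W(z)<W(y)$. Suppose that:
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item some subset of $P$ is $z$-tight;
\item there is a family $\HH$ of sets, each both $y$-tight and $z$-tight, such that the indicator vectors of $H\cap F$, $H\in\HH$, span $\R^F$;
\item there are $\alpha\in\R^{\E}_{>0}$ and a $y$-tight set $B$ such that $\alpha(B)<\alpha(A)$ for every $z$-tight $A$.
\end{enumerate}
Then $R(\Sa)\geq W(y)/W(z)$.

Suppose in addition that $\alpha\equiv1$, and that $\HH$ has positive weights for which the total weight of the sets containing $e$ is the same for all $e\in F$. Then $R_0(\Sa)\geq W(y)/W(z)$.
\end{lemma}

The proof chooses defense costs for which $G$ is nearly constant on the segment from $z$ to $y$, with its minimum at $z$. Small attack costs proportional to $\alpha$ then move the minimum of $G+m$ to $y$. In these games, the defender's advantage from moving first tends to zero, while the increase in damage does not.

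\section{Facility-Dependent Costs}\label{sec:dependent}
\subsection{Characterization of Harmless Attack Structures}
To \emph{split} a facility $e$ means to replace it by several collocated parts. A set is feasible in the new structure if replacing each of these parts by $e$ gives a feasible set of the old one.

\begin{theorem}\label{thm:sp}
Let $\Sa$ be an attack structure.
\begin{enumerate}[label=(\alph*)]
\item If $\Sa$ is series-parallel, then $R(\Sa)=1$.
\item Otherwise, $R(\Sa)\geq2$. Moreover, splitting at most two facilities yields a structure $\Sa'$ with $R_0(\Sa')\geq2$.
\end{enumerate}
\end{theorem}

For part (a), we build a transfer by induction on the compositions. For part (b), a structure that is not series-parallel contains one of two configurations. The first is a minimal infeasible set of at least three facilities, as in Example~\ref{ex}. The second consists of four facilities whose feasible pairs form a path. These are the obstructions in Gurvich's characterization of read-once Boolean functions \cite{GG}, and Lemma~\ref{lem:steer} applies to both.

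Splitting preserves the series-parallel property. Thus, even under identical costs, the series-parallel structures are exactly those for which proactive defense is harmless no matter how the facilities are split.

\subsection{The Price of Proactive Defense}
\begin{theorem}\label{thm:size}
Let $\Sa$ be an attack structure on $n$ facilities.
\begin{enumerate}[label=(\alph*)]
\item If $\Sa$ is an attack graph or has attack size at most $2$, and is not series-parallel, then $R(\Sa)=2$.
\item If $\Sa$ is a matroid, then $R(\Sa)$ is the largest rank of a connected component.
\item If $\Sa$ has attack size $k$, then $R(\Sa)\leq nk^{n/2}$. The maximum of $R$ over all attack structures on $n$ facilities is $n^{(1/2+o(1))n}$.
\end{enumerate}
\end{theorem}

For attack graphs, the transfer is a level cut of the difference between the longest-path potentials of $y$ and $z$. A level is unusable only if the path $B$ crosses it backward. Such levels have total length at most $W(z)$, while the available levels have total length $W(y)-W(z)$. This gives the constant $2$. The lower bound in part (c) converts the ill-conditioned $0/1$ matrices of Alon and V\~{u} \cite{AV} into attack structures.

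\section{Identical Costs}\label{sec:identical}
With identical costs, one attack is cheaper than another only if it involves fewer facilities. This removes the harm for two of the classes in Theorem~\ref{thm:size}, but not in general.

\begin{theorem}\label{thm:common}
The following hold under identical costs.
\begin{enumerate}[label=(\alph*)]
\item If $\Sa$ has attack size at most $2$ or is a matroid, then $R_0(\Sa)=1$.
\item For every integer $L\geq1$, there is a structure of attack size $3$ on $3L+4$ facilities with $R_0(\Sa)\geq1+2^L/3$. Hence, the maximum of $R_0$ over structures of attack size $3$ on $n$ facilities is $2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

The proof of part (a) uses only that the attack costs are identical. The games in part (b) have just two distinct values of $\delta_e$. In these games, all of the attacker's best responses in NE involve three facilities, and one attack on two facilities falls short by a unit of gain. As the defender relaxes her effort, this shortfall closes at rate $2^{-L}$ per unit of gain conceded. She therefore concedes $2^L$ units in order to induce the smaller attack.

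\section{Model Extensions}\label{sec:ext}
Wu and Amin \cite[Sec.~7.1]{WA} also formulate a model in which $\Sa=2^{\E}$ and the usage cost is an arbitrary function of the compromised set $s_a\setminus s_d$. In that model, no bound in terms of $n$ is possible.

Consider the network of their example, in which an edge $e_1$ is in series with two parallel edges $e_2$ and $e_3$. Let travel times be constant, with both routes taking time $\Czero$. A compromise adds $M$ to the time on $e_1$, and $4$ to the time on $e_2$ or $e_3$. Add a detour that takes time $\Czero+M$ and cannot be attacked. For $M\geq4$, the equilibrium travel time is
\begin{align}\label{eq:nonadd}
C=\Czero+\begin{cases}
M, & \text{if } e_1\in s_a\setminus s_d,\\
4, & \text{if } s_a\setminus s_d=\{e_2,e_3\},\\
0, & \text{otherwise.}
\end{cases}
\end{align}

\begin{proposition}\label{prop:nonadd}
Let $\Sa=2^{\{e_1,e_2,e_3\}}$, $M\geq13$, $p_a=1$, and $p_d=M-5$, with usage cost \eqref{eq:nonadd}. Then the damage is at most $5$ in every NE, and equals $M/2$ in every SPE.
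\end{proposition}

In NE, the defender secures $e_1$ with probability close to one. In SPE, she leaves it open half of the time, so that attacking $e_2$ and $e_3$ as well brings the attacker no extra gain.

Two questions remain open. We have not characterized the individual structures with $R_0(\Sa)=1$; Theorems~\ref{thm:sp} and~\ref{thm:common} give three sufficient conditions. We also do not know which non-additive usage costs admit a guarantee like Theorem~\ref{thm:sp}(a).

\newpage
\appendix
\section{Proofs of Section \ref{sec:exposure}}
\begin{proof}[Proof of Proposition \ref{prop:eq}]
Fix an effort vector $\rho$ with exposure $v$, and let $g_e=(1-\rho_e)\delta_e-a_e$. The attack $A$ has gain $g(A)$ and damage $g(A)+a(A)$. Since $\Sa$ is closed under subsets, $\max_{A\in\Sa}g(A)=W(v)$, and every best response is $v$-tight. A cheapest $v$-tight set contains no facility with $v_e=0$, so it is a best response.

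Since $u_e-v_e\leq\rho_e\delta_e$, the defense cost satisfies $d\cdot\rho\geq c\cdot(u-v)$. For every $v\in X$, the effort $\rho^v_e=(u_e-v_e)/\delta_e<1$ has exposure $v$ and attains this bound.

(a) Add $d(s_d)$ to the attacker's utility and $a(s_a)$ to the defender's. This changes no best response, and makes the game zero-sum. Hence the defender's NE strategies are her minimax strategies, which are those minimizing $W(v)+d\cdot\rho$. Their exposures are the minimizers of $G$. In an NE with exposure $z$, the attacker mixes over $z$-tight sets, so his expected expenditure lies between $m(z)$ and $a(\E)$.

(b) Every set that is tight at a point sufficiently close to $v$ is $v$-tight. Thus $m$ is lower semicontinuous, and $G+m$ attains its minimum $\ell$ on $X$. Against any best response $A$, the defender's loss is
\begin{align}\label{eq:loss}
W(v)+a(A)+d\cdot\rho\;\geq\; G(v)+m(v)\;\geq\;\ell.
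\end{align}
Take a minimizer $v$ and a cheapest $v$-tight set $B$. Starting from $\rho^v$, increase the effort on each facility outside $B$ by a small $t>0$. The gain of $B$ is still $W(v)$. The gain of every set not contained in $B$ has strictly decreased, and proper subsets of $B$ have a smaller gain because $v>0$ on $B$. So $B$ is the unique best response, and the loss is at most $\ell+t\,d(\E)$.

Letting $t\to0$, we see that every SPE has loss $\ell$. Equality then holds throughout \eqref{eq:loss} for each attack used with positive probability. Hence the exposure minimizes $G+m$, and only cheapest tight sets are used. Conversely, if the attacker always chooses a cheapest tight set, then $\rho^v$ is optimal for the defender for every minimizer $v$.

(c) Both claims follow from $G(y)+m(y)\leq G(z)+m(z)\leq G(y)+m(z)$.
\end{proof}

\section{Proofs of Section \ref{sec:tools}}
\begin{proof}[Proof of Lemma \ref{lem:transfer}]
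Suppose that $h$ is a transfer, and let $t>0$ be small. By (T1), the vectors $y-th$ and $z+th$ lie coordinatewise between $y$ and $z$, and hence in $X$.

By (T2), $W(y-th)=W(y)-t$ and $B$ remains tight, so $m(y-th)\leq m(y)$. Since $y$ minimizes $G+m$,
\[
0\leq G(y-th)-G(y)=t\,(c\cdot h-1).
\]
By (T3), $W(z+th)\leq W(z)+t$. Since $z$ minimizes $G$,
\[
0\leq G(z+th)-G(z)=W(z+th)-W(z)-t\,c\cdot h\leq t\,(1-c\cdot h)\leq0.
\]
Thus $z+th$ is an NE exposure with $W(z+th)=W(z)+t$, contradicting the choice of $z$.

Under the hypothesis of the second claim, it follows that $W(y)\leq\kappa W(z)$. Proposition~\ref{prop:eq} then gives $W(y)+m(y)\leq\kappa\,(W(z)+m(z))\leq\kappa D^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:steer}]
\emph{Step 1: Choice of parameters.} Take a probability distribution with full support on $\HH$, and let $x_e$ be the probability that the random set contains $e$. By (S2), $x_e>0$ on $F$. Let $u_e=z_e$ on $P$ and $u_e=\bar u$ on $F$, where $\bar u$ exceeds all coordinates of $y$ and $z$. This fixes $X$. For $0<\epsilon\leq1/2$, let
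\[
a=\epsilon\alpha,\qquad \delta=u+a,\qquad c_e=(1-\epsilon^2)x_e \ \text{ on } F,\qquad c_e\geq2 \ \text{ on } P,
\]
and $d_e=c_e\delta_e$. The values of $c$ on $P$ are otherwise arbitrary and may depend on $\epsilon$.

Under the additional hypothesis, we can make $x_e$ equal to a constant $\bar x$ on $F$. The identical costs $p_a=\epsilon$ and $p_d=(1-\epsilon^2)\bar x(\bar u+\epsilon)$ then give the required $c$ on $F$. They also give $c_e=p_d/(z_e+\epsilon)\geq2$ on $P$ for all $\epsilon\leq 1/2$, provided that $\bar u$ is large.

Define
\[
\Phi(v)=\big(W(v)-x\cdot v\big)+\sum_{e\in P}(u_e-v_e),\qquad \widehat G(v)=G(v)-(1-\epsilon^2)\,x\cdot u.
\]
Both terms of $\Phi$ are nonnegative on $X$, because $x\cdot v$ is an average of the values $v(H)$. Moreover,
\[
\widehat G(v)=\epsilon^2W(v)+(1-\epsilon^2)\big(W(v)-x\cdot v\big)+\sum_{e\in P}\big(c_e-(1-\epsilon^2)x_e\big)(u_e-v_e).
\]
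Hence $\widehat G\geq\Phi/2$ on $X$, and $\widehat G=\epsilon^2W$ wherever $\Phi=0$.

\emph{Step 2: The zeros of $\Phi$.} For $v\in X$, we have $\Phi(v)=0$ if and only if $v=z$ on $P$ and every $H\in\HH$ is $v$-tight. In particular, $\Phi(z)=\Phi(y)=0$. Given any zero $v$, define $t$ by $W(v)=(1-t)W(z)+tW(y)$. The vector $v-(1-t)z-ty$ vanishes on $P$ and sums to zero on each $H\in\HH$, so it is zero by (S2). Therefore, for every feasible $A$,
\begin{align}\label{eq:slack}
W(v)-v(A)=(1-t)\big(W(z)-z(A)\big)+t\big(W(y)-y(A)\big).
\end{align}
By (S1), $W(v)\geq W(z)$, so $t\geq0$. By (S3), $B$ is $y$-tight but not $z$-tight, so \eqref{eq:slack} with $A=B$ gives $t\leq1$. Thus $v$ lies on the segment from $z$ to $y$. If $v\neq y$, then \eqref{eq:slack} also shows that every $v$-tight set is $z$-tight.

\emph{Step 3: The equilibria.} For $A\in\Sa$, let $X_A=\{v\in X\mid A\text{ is $v$-tight}\}$. These polytopes and the function $\Phi$ do not depend on $\epsilon$, and both $\Phi$ and $\widehat G$ are affine on each $X_A$. Choose $\gamma>0$ such that, at every vertex of every $X_A$, either $\Phi=0$ or $\Phi\geq\gamma$.

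Let $v$ be an NE or SPE exposure, and $A$ a cheapest $v$-tight set. Then $v$ minimizes $\widehat G$ on $X_A$; in the SPE case, this holds because $m\leq a(A)=m(v)$ on $X_A$. Comparing $v$ with $z$ gives
\[
\widehat G(v)\leq\epsilon^2W(z)+\epsilon\alpha(\E)<\gamma/2
\]
for small $\epsilon$. The point $v$ is a convex combination of vertices of $X_A$ with the same value of $\widehat G$. These vertices have $\Phi<\gamma$, and hence $\Phi=0$. So $\Phi(v)=0$.

Among the zeros of $\Phi$, the function $\widehat G=\epsilon^2W$ is minimized only at $z$. Furthermore, $\widehat G+m\leq\epsilon^2W(y)+\epsilon\alpha(B)$ at $y$, whereas $\widehat G+m\geq\epsilon\min\{\alpha(A)\mid A\text{ is $z$-tight}\}$ at every other zero. By (S3), for small $\epsilon$, the unique NE exposure is $z$ and the unique SPE exposure is $y$. Every SPE then has damage at least $W(y)$, and every NE has damage at most $W(z)+\epsilon\alpha(\E)$. Letting $\epsilon\to0$ completes the proof.
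\end{proof}

In the games just constructed, the attacker's gains are exactly $W(y)$ and $W(z)$. All upper bounds below are obtained by showing that $W(y)\leq\kappa W(z)$. This is why Theorems~\ref{thm:sp}--\ref{thm:common} also hold for the attacker's gain.

\section{Proofs of Section \ref{sec:dependent}}
We begin with three observations.

Firstly, the \emph{restriction} of $\Sa$ to $\E'\subseteq\E$ consists of the feasible subsets of $\E'$. Restriction cannot increase $R$ or $R_0$. Indeed, choose $\delta_e<a_e$ outside $\E'$. These facilities belong to no best response and have $u_e=0$, so the equilibrium damages are those of the restricted games.

Secondly, a vector $h\geq0$ is a transfer for $(y,z,B)$, for every $y$-tight $B$, if
\begin{align}\label{eq:star}
\begin{split}
&y_e>z_e \text{ whenever } h_e>0,\qquad h(A)\leq1 \text{ for all } A\in\Sa,\\
&h(A)=1\text{ for all $y$-tight } A.
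\end{split}
\end{align}

Thirdly, we often apply Lemma~\ref{lem:steer} with
\begin{align}\label{eq:onep}
P=\{p\},\qquad z_p=y_p=1,\qquad \alpha_p=n,\qquad z_e=0 \text{ and } \alpha_e=1 \text{ on } F.
\end{align}
Then $W(z)=1$, and every $z$-tight set contains $p$. So (S1) holds, and (S3) holds for any $y$-tight set $B$ that avoids $p$.

\begin{proof}[Proof of Theorem \ref{thm:sp}]
(a) By Lemma~\ref{lem:transfer}, it suffices to find $h\geq0$ satisfying \eqref{eq:star} whenever $W(y)>W(z)$. We use induction. For a single facility, take $h=1$. Otherwise, $\Sa$ is a composition of $S_1$ and $S_2$, with corresponding functions $W_1$ and $W_2$.
\begin{itemize}
\item In a series composition, $W=W_1+W_2$, so $W_i(y)>W_i(z)$ for some $i$. Use the inductive vector on this part and zero on the other. Feasible sets restrict to feasible sets of $S_i$, and $y$-tight sets restrict to $y$-tight sets of $S_i$. So \eqref{eq:star} holds.
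\item In a parallel composition, $W=\max\{W_1,W_2\}$. Each part with $W_i(y)=W(y)$ has $W_i(y)>W_i(z)$. Use the inductive vector on every such part, and zero elsewhere. A feasible set lies in one part, and a $y$-tight set is tight in a part with $W_i(y)=W(y)$. So \eqref{eq:star} holds.
\end{itemize}

(b) We distinguish two cases.

\underline{Case 1}: There is a minimal infeasible set with $k+1\geq3$ elements. Restrict to this set and call it $\E$. Choose any $p\in\E$, and use \eqref{eq:onep} with $y\equiv1$, $B=F$, and $\HH=\{\E\setminus\{f\}\mid f\in F\}$. Since $|F|=k\geq2$, the indicator vectors of the sets $F\setminus\{f\}$ span $\R^F$. Lemma~\ref{lem:steer} gives $R(\Sa)\geq W(y)=k\geq2$.

\underline{Case 2}: All minimal infeasible sets have two elements. Then $\Sa$ is the family of cliques of the graph formed by the feasible pairs. By Seinsche's theorem \cite{Sei}, a graph with at least two vertices and no induced four-vertex path is disconnected or has a disconnected complement. These alternatives express its family of cliques as a parallel or a series composition, respectively. If our graph had no induced four-vertex path, then $\Sa$ would be series-parallel by induction. So we can restrict to an induced path $e_1e_2e_3e_4$. Take
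\begin{gather*}
P=\{e_1,e_4\},\qquad z=(1,0,0,1),\qquad y=(1,1,1,1),\qquad \alpha=(3,1,1,3),\\
\HH=\big\{\{e_1,e_2\},\{e_3,e_4\}\big\},\qquad B=\{e_2,e_3\}.
\end{gather*}
Here $W(z)=1$, $W(y)=2$, and (S1)--(S3) hold. Hence $R(\Sa)\geq2$.

In both cases, $|P|\leq2$, and all elements of $F$ lie in equally many members of $\HH$. Split each $e\in P$ into $\alpha_e$ parts, give each part the value $1/\alpha_e$ in both $y$ and $z$, and replace $e$ by all its parts in the members of $\HH$. This preserves $W(y)$, $W(z)$, (S1), and (S2). A $z$-tight set now contains all parts of some $e\in P$, so it has at least $\alpha_e>|B|$ elements. Thus (S3) holds with unit weights, and the second claim of Lemma~\ref{lem:steer} gives $R_0(\Sa')\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
(a) The lower bound is Theorem~\ref{thm:sp}(b). For the upper bound, let $W(y)>2W(z)$ and let $B$ be $y$-tight. We construct a transfer.

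\emph{Attack size at most $2$.} Let $h_e$ be $1$, $1/2$, or $0$ according as $y_e$ is greater than, equal to, or less than $W(y)/2$. If $h_e>0$, then $y_e>W(z)\geq z_e$. A feasible set with $h(A)>1$ would have $y(A)>W(y)$. A $y$-tight singleton has $h=1$, and a $y$-tight pair has $h$-values $\{1,0\}$ or $\{1/2,1/2\}$. So \eqref{eq:star} holds.

\emph{Attack graphs.} Let $\Sa$ be the family of chains of a partial order $\prec$. For $v\in\{y,z\}$, let $v^-(e)$ be the largest $v$-weight of a (possibly empty) chain strictly below $e$, and let $v^+(e)=v^-(e)+v_e$. For $0<\theta<W(y)-W(z)$, define
\[
h_e=\one\{y^+(e)-z^+(e)>\theta\}-\one\{y^-(e)-z^-(e)>\theta\}.
\]
The first difference exceeds the second by $y_e-z_e$, so (T1) holds.

For a chain $A=\{e_1\prec\dots\prec e_r\}$, consider the nondecreasing sequence
\[
\pi^v=\big(0,\ v^-(e_1),\ v^+(e_1),\ \dots,\ v^-(e_r),\ v^+(e_r),\ W(v)\big).
\]
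The steps from $v^-(e_i)$ to $v^+(e_i)$ have total increment $v(A)$. Call the other steps \emph{gaps}. Their total increment is $W(v)-v(A)$, so all of them vanish when $A$ is $v$-tight.

The sequence $\pi^y-\pi^z$ starts below $\theta$ and ends above $\theta$. Hence the increments of the indicator $\one\{\pi^y-\pi^z>\theta\}$ sum to $1$. The steps that are not gaps contribute exactly $h(A)$. If $A$ is $y$-tight, then $\pi^y-\pi^z$ does not increase on any gap, so $h(A)\geq1$. If $A$ is $z$-tight, then it does not decrease on any gap, so $h(A)\leq1$.

It remains to choose $\theta$ so that $h(B)=1$. On the gaps of $B$, the sequence $\pi^y-\pi^z$ decreases by a total of $W(z)-z(B)\leq W(z)$. So the values of $\theta$ for which the indicator changes on a gap of $B$ form a set of measure at most $W(z)<W(y)-W(z)$. Any other $\theta$ in the allowed interval gives a transfer.

(b) Let $r$ be the rank function, and $k$ the largest rank of a component.

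\emph{Upper bound.} The function $W$ is the sum of the corresponding functions $W_i$ of the components. If $W(y)>kW(z)$, then $W_i(y)>kW_i(z)$ for some $i$. Let $T$ be the set of elements of this component on which $y$ is largest. For $e\in T$, we have $y_e\geq W_i(y)/k>W_i(z)\geq z_e$. Every independent set has at most $r(T)$ elements in $T$. By the greedy characterization of maximum-weight independent sets, every $y$-tight set has exactly $r(T)$. So $h=\one_T/r(T)$ satisfies \eqref{eq:star}.

\emph{Lower bound.} Assume $k\geq2$. Restrict to an inclusion-minimal set on which the matroid is connected and has rank $k$, and choose any element $p$. Since $p$ is not a coloop, deleting it preserves the rank. By minimality, the deletion is disconnected. Tutte's theorem \cite{Tut} states that for each element of a connected matroid, its deletion or its contraction is connected. So the contraction by $p$ is a connected matroid of rank $k-1\geq1$ on $F$.

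Use \eqref{eq:onep} with $y\equiv1$, with $B$ a basis avoiding $p$, and with $\HH$ the family of bases containing $p$. To check (S2), suppose that $g\in\R^F$ sums to zero on every basis of the contraction. Any two distinct elements $e,f$ of the contraction lie in a common circuit $K$. Extend $K\setminus\{f\}$ to a basis. Exchanging $e$ for $f$ gives another basis, so $g_e=g_f$. Thus $g$ is constant, and $g=0$ because the rank is positive. Lemma~\ref{lem:steer} gives $R(\Sa)\geq k$.

(c) \emph{Upper bound.} Let $W(y)>nk^{n/2}W(z)$. The point $y/W(y)$ lies in the polytope
\[
\{h\geq0 \mid h(A)\leq1 \text{ for all } A\in\Sa,\ \ h(A)=1\text{ for all $y$-tight } A\},
\]
which has dimension at most $n-1$. By Carath\'eodory's theorem, this point is a convex combination of at most $n$ vertices. Hence $y/W(y)\geq h/n$ for some vertex $h$.

The nonzero coordinates of $h$ solve a nonsingular $0/1$ system of order at most $n$, with at most $k$ ones in each row and with all right-hand sides equal to $1$. By Cramer's rule and Hadamard's inequality, each of them is at least $k^{-n/2}$. Thus $h_e>0$ implies $y_e\geq W(y)/(nk^{n/2})>W(z)\geq z_e$, and \eqref{eq:star} holds. This proves $R(\Sa)\leq nk^{n/2}\leq n^{n/2+1}$.

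\emph{Lower bound.} Let $\chi(N)$ be the largest absolute value of an entry of the inverse of an invertible $N\times N$ matrix with entries in $\{0,1\}$. Alon and V\~{u} \cite{AV} proved that $\chi(N)=N^{(1/2+o(1))N}$. Let $N=n-1$ be large enough that $\chi(N)>1$.

Take an extremal matrix, and view its rows as subsets $T_1,\dots,T_N$ of an $N$-element set $F$. After reordering the rows, the last column $w$ of the inverse satisfies
\[
w(T_i)=0\ \ (i<N),\qquad w(T_N)=1,\qquad \max_{e}|w_e|=\chi(N).
\]
Let $y_e=|w_e|$ on $F$, let $Q=\{e\mid w_e<0\}$, and let $\theta=y(Q)$. For every $T\subseteq F$, the symmetric difference satisfies $y(T\triangle Q)=w(T)+\theta$. Add a facility $p$ as in \eqref{eq:onep}, put $T_0=\emptyset$, and define
\[
\HH=\big\{(T_i\triangle Q)\cup\{p\}\;\big|\; 0\leq i<N\big\},\qquad B=T_N\triangle Q.
\]
Let $\Sa$ consist of all subsets of these sets. It contains all singletons, because each $e\in F\setminus Q$ lies in some row. The set $B$ and all members of $\HH$ have $y$-weight $\theta+1$. Hence they are $y$-tight, and $W(y)=\theta+1\geq\max_e y_e\geq\chi(N)$. In particular, $\theta>0$.

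To check (S2), suppose that $g\in\R^F$ satisfies $g(T_i\triangle Q)=0$ for $0\leq i<N$. Let $g'$ be obtained from $g$ by reversing the signs on $Q$, so that $g(T\triangle Q)=g'(T)+g(Q)$. Then $g(Q)=0$, and $g'(T_i)=0$ for $i<N$. By invertibility, $g'=\mu w$ for some $\mu$, that is, $g=\mu y$ on $F$. Now $0=g(Q)=\mu\theta$ gives $g=0$. Lemma~\ref{lem:steer} yields $R(\Sa)\geq\chi(n-1)=n^{(1/2+o(1))n}$.
\end{proof}

\section{Proofs of Sections \ref{sec:identical} and \ref{sec:ext}}
\begin{proof}[Proof of Theorem \ref{thm:common}]
(a) Let $y$, $B$, and $z$ be as in the first claim of Lemma~\ref{lem:transfer}. By Proposition~\ref{prop:eq}, it suffices to show that $W(y)\leq W(z)$.

\emph{Attack size at most $2$.} Suppose that $t=W(y)-W(z)>0$. Then $y$ is not an NE exposure, so Proposition~\ref{prop:eq}(c) gives $m(y)<m(z)\leq2p_a$. As $W(y)>0$, the set $B$ is a singleton. Let $\psi=(y-z)/t$ and $h_e=\min\{1,\max\{0,\psi_e\}\}$. Then (T1) holds.

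A $y$-tight set has $\psi(A)\geq1$, and hence $h(A)\geq1$. In particular, $h(B)=1$. A $z$-tight set has $\psi(A)\leq1$. If $h$ is positive on two of its elements, then $h(A)\leq\psi(A)\leq1$; otherwise $h(A)\leq1$ trivially. So $h$ is a transfer, contradicting Lemma~\ref{lem:transfer}.

\emph{Matroids.} We use the lattice argument of Topkis \cite{Top}. By the greedy algorithm,
\[
W(v)=\int_0^\infty r(\{e\mid v_e>t\})\,dt,\qquad m(v)=p_a\, r(\{e\mid v_e>0\}).
\]
Let $y\wedge z$ and $y\vee z$ be the coordinatewise minimum and maximum. Submodularity of $r$ gives $G(y\wedge z)+G(y\vee z)\leq G(y)+G(z)$. Since $m(y\wedge z)\leq m(y)$ and $y$ minimizes $G+m$, we have $G(y\wedge z)\geq G(y)$. Thus $G(y\vee z)\leq G(z)$, and $y\vee z$ is an NE exposure. By the choice of $z$, we obtain $W(y)\leq W(y\vee z)\leq W(z)$.

(b) Let $P=\{o_1,o_2,o_3\}$ and $F=\{q\}\cup\{e_i,e_i',f_i\mid 1\leq i\leq L\}$, and write $f_0=o_1$. The following table lists the members of $\HH$, for $1\leq i\leq L$, with their weights. Here $\beta_i=2^{i-L-1}$.
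\[
\begin{array}{c|cccc}
\text{set} & \{q,o_1,o_2\} & \{e_i,e_i',f_{i-1}\} & \{e_i,f_i,o_1\} & \{e_i',f_i,o_1\}\\ \hline
\text{weight} & 1 & 1-\beta_i & \beta_i & \beta_i
\end{array}
\]
All weights are positive, and each element of $F$ has total weight $1$. For $f_i$, this follows from $2\beta_i+1-\beta_{i+1}=1$ when $i<L$, and from $2\beta_L=1$.

Let $B=\{q,e_L\}$, and let $\Sa$ consist of all subsets of $P$, of $B$, and of the members of $\HH$. Define $w=0$ on $P$, and
\[
w_q=1,\qquad w_{e_i}=w_{e_i'}=2^{-i},\qquad w_{f_i}=1-2^{-i}.
\]
Then $w(H)=1$ for all $H\in\HH$, and $w(B)=1+2^{-L}$. Take $z\equiv1$ and $y=z+2^Lw$. We have $W(z)=3$, and the $z$-tight sets are $P$ and the members of $\HH$. We also have $y(H)=y(B)=3+2^L=W(y)$ for all $H\in\HH$. Since $|B|=2$, conditions (S1) and (S3) hold with $\alpha\equiv1$.

To check (S2), let $g$ vanish on $P$ and sum to zero on each $H\in\HH$. Then $g_q=0$, $g_{e_i}=g_{e_i'}=-g_{f_i}$, and $2g_{e_i}=-g_{f_{i-1}}$. Since $g_{f_0}=0$, induction gives $g=0$. Lemma~\ref{lem:steer} now gives $R_0(\Sa)\geq1+2^L/3$.

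For general $n\geq7$, take $L=\lfloor(n-4)/3\rfloor$, and add the remaining facilities as feasible singletons. The upper bound $R_0\leq n3^{n/2}$ follows from Theorem~\ref{thm:size}(c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonadd}]
For a mixed strategy of the defender, let
\[
\rho=\Pr(e_1\in s_d),\qquad \tau=\Pr(s_d\cap\{e_2,e_3\}\neq\emptyset),\qquad q=\Pr(s_d=\{e_1\}).
\]
Then $q\geq\rho-\tau$, and the defense cost is at least $(M-5)(\rho+\tau)$. An attack containing exactly one of $e_2,e_3$ is never a best response. The remaining attacks $\emptyset$, $\{e_1\}$, $\{e_2,e_3\}$, and $\E$ cause damage $0$, $M(1-\rho)$, $4(1-\tau)$, and $M(1-\rho)+4q$, respectively.

\emph{Game $\gamen$.} Securing $e_2$ or $e_3$ saves at most $4<p_d$, so $\tau=0$ and $q=\rho$ in every NE. The zero-sum transformation in the proof of Proposition~\ref{prop:eq}(a) does not use additivity. Hence $\rho$ minimizes
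\[
\max\big\{2,\ M(1-\rho)-1,\ (M-4)(1-\rho)+1\big\}+(M-5)\rho,
\]
where the maximum is the attacker's gain. If the gain exceeds $2$, then $\rho<1$, and a small increase of $\rho$ lowers this expression. So the gain is $2$, and the damage is at most $2+3=5$.

\emph{Game $\games$.} If the defender secures only $e_1$, with $\rho$ slightly below $1/2$, then $\{e_1\}$ is the unique best response and her loss is $M-5\rho$. So her loss in any SPE is at most $M-5/2$. We now bound her loss from below for each possible best response.
\begin{itemize}
\item If $\emptyset$ is a best response, then $\rho\geq1-1/M$ and $\tau\geq1/2$. The loss is at least $(M-5)(3/2-1/M)>M-2$.
\item If $\{e_2,e_3\}$ is a best response, then comparison with $\E$ gives $(M-4)(1-\rho)\leq1$. The loss is at least $4+(M-5)\rho>M-2$.
\item Against $\E$, the loss is at least $M(1-\rho)+4(\rho-\tau)+(M-5)(\rho+\tau)\geq M-1$.
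\item If $\{e_1\}$ is a best response, then comparison with $\E$ gives $q\leq1/2$, so $\tau\geq\rho-1/2$. The loss is at least $M-5\rho+(M-5)\max\{\rho-1/2,0\}$. This is at least $M-5/2$, with equality only at $\rho=1/2$.
\end{itemize}
Therefore, in every SPE, $\rho=1/2$ and the attacker chooses $\{e_1\}$ with probability one. The damage is $M/2$.
\end{proof}

\end{document}
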